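# WHAT A FEDERATED BAYESIAN OPTIMIZATION RUN REVEALS: AN EXACT EXPOSURE BOUNDARY FOR DISTRIBUTED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Bayesian optimization with a secure distributed Gaussian process encrypts each client's summary, but decrypts their sum many times during a run. We ask which private records this sequence of sums determines. For the squared exponential kernel and generic support points and inputs, we give an exact answer for every pattern of ownership and decryption times. The smallest and largest minimizers of an explicit submodular function divide the inputs into three classes: those determined uniquely, together with their grouping into clients; those determined up to finitely many choices; and those that can vary continuously. Exposure turns out to be retroactive. A dataset of any size is determined by sufficiently many later updates, although the summary has fixed size and the updates are themselves private. One additional decryption can turn every record from hidden to exposed. With $m$ support points in dimension $d$ and the mixing schedule $p_t=1-t^{-1/2}$, a long run has a sharp transition at about $m^4/(4d^2)$ initial records per client, although one summary contains only about $m^2/2$ numbers. The results concern identifiability and do not supply an efficient attack.

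## 1 INTRODUCTION

Federated Bayesian optimization (FBO) lets several clients optimize an expensive function without pooling their evaluations. In FBO-FedGP (Anonymous, n.d.), each client compresses its records into a distributed Gaussian process (dGP) summary on a shared support set. The summaries are added under homomorphic encryption (Nawaz et al., 2024), and a random mixing schedule decides when the sum is decrypted. The security definition permits a coalition to learn whatever follows from the decrypted output. It leaves open what does follow.

A natural expectation is that a small summary protects a large dataset. The first decryption gives fewer equations than there are unknowns, and the differences between later decryptions seem to concern only new records. This reasoning is valid for summaries that are additive over records. The dGP summary, however, is additive only over clients. The contribution of a new record depends on all earlier records of its owner, so each update is also a new measurement of the old data.

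This dependence works in both directions: unknown old records mask new ones, and new records probe old ones. We determine, record by record, which effect prevails.

### RELATION TO PRIOR WORK

Lam et al. (2021) and So et al. (2023) show that repeated secure aggregation leaks client updates when participation varies. In our setting every client takes part in every sum. Rane et al. (2026) attack collaborative Bayesian optimization by matching the gradients of an individual client. Zhang et al. (2026) study local reconstruction from repeated aggregates and trace new information to changes in membership or in the feature map. Our feature map is fixed, and our uniqueness statement is global.

The closest global results are those of Sontag (2002) and Amir et al. (2023). The latter show that $2Nd+1$ random analytic moments determine every multiset of $N$ points in $\mathbb R^d$. Such arguments need measurements with known, independently drawn parameters. Here the $md$ public coordinates are fixed for the whole run, and the later records that act as measurements are unknown. Our conclusions hold for almost every dataset, where theirs hold for all. In return, we obtain the exact count, including when only part of the data is determined.

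Our main external tool is the theorem of Ax (1971), which Améndola & Rodriguez (2026) recently applied to the modes of Gaussian mixtures. Using it through a submodular dimension count is an idea from the theory of exponential fields (Zilber, 2005; Kirby, 2010). The decomposition by extreme minimizers is modeled on Dulmage & Mendelsohn (1958).

The contributions are the following.

• We characterize the records determined by an arbitrary sequence of global summaries, with Lipschitz stability (Thm. 3, App. B–C).

• We show that later updates expose arbitrarily large earlier datasets, and give the exact number of single-record updates needed (Cor. 5).

• We locate the exposure transition for the polynomial mixing schedules $1-t^{-c}$, $0<c<1$, including its constant (Thm. 6, App. D).

## 2 DISTRIBUTED GAUSSIAN PROCESS SUMMARIES

Let $k(x,x')=\exp(-\|x-x'\|^2/2)$, with zero prior mean and noise variance $\sigma^2>0$. Other known amplitudes and length scales reduce to this case by rescaling. Let $\mathcal S=\{z_1,\dots,z_m\}\subset\mathbb R^d$ be the support set, $K$ its kernel matrix, and $U(x)=(k(z_a,x))_{a\le m}$.

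There are $N$ records $(x_j,y_j)$. Write $i\sim j$ if records $i$ and $j$ have the same owner. Let $U$ be the matrix with columns $U_j=U(x_j)$, and set

$$C_{ij}=\mathbf 1[i\sim j]\,\big(k(x_i,x_j)+\sigma^2\mathbf 1[i=j]-U_i^\top K^{-1}U_j\big).$$

Then $C\succeq\sigma^2I$. For $A\subseteq[N]$, define

$$\mathbf m_A=U_AC_{AA}^{-1}y_A,\qquad \Lambda_A=U_AC_{AA}^{-1}U_A^\top. \tag{1}$$

The global dGP summary of the records in $A$ is $(\mathbf m_A,\,K+\Lambda_A)$ (Chen et al., 2012). It corresponds to the PITC approximation with one block per client. Giving each record its own owner yields the additive FITC approximation (Quiñonero-Candela & Rasmussen, 2005).

## 3 PROBLEM FORMULATION

A *release* is a decryption of the global summary. Let $b(j)$ be the first release that includes record $j$, and call $B_l=\{j:b(j)=l\}$ the $l$-th *batch*. Records collected after the last release play no role. The pattern $(\sim,b)$, the kernel, $\sigma$ and $\mathcal S$ are public.

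The released matrices are equivalent to the *transcript*

$$\Delta(X)=(\Delta_l(X))_l,\qquad \Delta_l=\Lambda_{B_{\le l}}-\Lambda_{B_{<l}},\qquad X=(x_1,\dots,x_N). \tag{2}$$

The inputs lie in a compact box $\mathcal X\subset\mathbb R^d$ with nonempty interior. Our goal is to describe the *fiber*

$$\mathcal F(X)=\{X'\in\mathcal X^N:\Delta(X')=\Delta(X)\}.$$

The released means are treated in Proposition 4. A coalition can subtract its own summaries, so collusion is covered by restricting the pattern to the honest clients.

## 4 THE EXPOSURE BOUNDARY

### 4.1 TAILS AND THEIR SURPLUS

**Assumption 1** (Generic support set). We have $m\ge\max(d+1,3)$, and the $md$ coordinates of $\mathcal S$ are algebraically independent over $\mathbb Q$.

Almost every support set of such a size satisfies this assumption. The variety $\mathcal R_r$ of symmetric $m\times m$ matrices of rank at most $r$ has dimension

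$$\phi(r)=\sum_{i=0}^{r-1}(m-i)_+ .$$

This function is concave and equals $D=m(m+1)/2$ for $r\ge m$.

**Definition 2** (Tail and surplus). A set $J\subseteq[N]$ is a *tail* if $i\in J$, $j\sim i$ and $b(j)>b(i)$ imply $j\in J$. Its *surplus* is

$$h(J)=\sum_l\phi(|J\cap B_l|)-d|J|. \tag{3}$$

The surplus compares the number of equations available for $J$ with its number of unknowns. Tails are closed under union and intersection, and $h$ is submodular. Hence $h$ has a smallest minimizing tail $J^-$ and a largest one $J^+$. Put

$$\kappa=-\min_Jh(J)\ge0,\qquad E=[N]\setminus J^+ .$$

We call the records in $E$ *exposed* and those in $J^-$ *hidden*.

### 4.2 ANALYSIS OF THE TRANSCRIPT

**Theorem 3** (Exposure boundary). *Under Assumption 1, for every pattern and almost every $X\in\mathcal X^N$, the following hold.*

*(i) There is $c_X<\infty$ such that, for every $X'\in\mathcal X^N$, some permutation $\pi$ of $E$ with $\pi(i)\sim\pi(j)\iff i\sim j$ satisfies*

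$$\|x'_{\pi(j)}-x_j\|\le c_X\,\|\Delta(X')-\Delta(X)\|\qquad\text{for all }j\in E. \tag{4}$$

*In particular, the exposed inputs and their grouping by owner are determined.*

*(ii) For $j\in J^+\setminus J^-$, the input $x'_j$ takes finitely many values on $\mathcal F(X)$.*

*(iii) Near $X$, the fiber is a manifold of dimension $\kappa$, on which $x'_j$ is nonconstant for every $j\in J^-$.*

The middle class is empty unless the minimum of (3) is tied. The proof has three parts. Ax's theorem reduces the problem to ranks in which all kernel values are independent variables. We compute these ranks by sending selected correlations to infinity, which transfers an old record's contribution to a later batch. Finally, the case of equality forces any two explanations of the transcript to be affinely related on $E$, and we show that this relation is a permutation.

**Proposition 4** (Outputs). *If $X'\in\mathcal F(X)$, then for every $y$ some $y'\in\mathbb R^N$ gives the same released means. If $E=[N]$, then for almost every $X$ the outputs are determined along with the inputs, provided that every batch has at most $m$ records or that the outputs are known to be rational.*

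Classification accuracies, for example, are rational outputs.

### 4.3 RETROACTIVE EXPOSURE

**Corollary 5** (All or nothing). *Suppose one client has $n$ records in the first release, followed by $u$ releases that each add one record. Every record is hidden if*

$$(m-d)\,u<dn-\phi(n),$$

*and every record is exposed if the reverse strict inequality holds.*

Take $m=32$, $d=10$ and $n=1000$. After 430 updates, no input is determined, including the 430 that were released one at a time. After 431 updates, all 1431 inputs are determined. With FITC summaries, each new input is exposed immediately and the initial 1000 remain hidden for every $u$.

### 4.4 THE MIXING SCHEDULE: A SHARP TRANSITION

In FBO-FedGP, $M$ clients start with $n_0$ records each and act in turn for $T$ rounds. In round $t$, each client independently triggers a release with probability $1-p_t$ and then adds one record. For $p_t=1-t^{-c}$, define

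$$t_*=(D/d)^{1/c},\qquad \psi(\theta)=\frac{\theta^{1-c}}{1-c}-\theta .$$

**Theorem 6** (Exposure under polynomial mixing). *Fix $M$, $d$, $0<c<1$, $\Theta>0$, $\nu\ge0$ and $\varepsilon>0$. Let $m\to\infty$ with $T=\lfloor\Theta t_*\rfloor$ and $n_0/t_*\to\nu$, and put $\theta_0=\min(\Theta,1)$. The following hold with probability tending to one.*

*(i) If $\nu<\psi(\theta_0)$, all initial records and all records from rounds before $(\theta_0-\varepsilon)t_*$ are exposed. All records from rounds after $(\theta_0+\varepsilon)t_*$ are hidden.*

*(ii) If $\nu>\psi(\theta_0)$, every record is hidden.*

For $\Theta\ge1$, the critical initial size per client is therefore $\frac{c}{1-c}(D/d)^{1/c}$. At the default $c=1/2$, both this size and the number of exposed rounds are asymptotic to $m^4/(4d^2)$.

The schedule conditions of FBO-FedGP are $\sum_t(1-p_t)=\infty$ and $\sum_t(1-p_t)^2<\infty$. The second, which fails at $c=1/2$, has an exact meaning for additive summaries.

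**Corollary 7** (FITC summaries). *Let $p_t$ be nondecreasing with $\sum_t(1-p_t)=\infty$. An infinite run with FITC summaries almost surely exposes finitely many records if $\sum_t(1-p_t)^2<\infty$, and infinitely many otherwise.*

All proofs are given in Appendices A–D.

## 5 RESULTS AND DISCUSSION

### 5.1 BATCH SIZES AND THE REPORTED CONFIGURATION

If every nonempty batch satisfies $\phi(|B_l|)>d|B_l|$, concavity makes every nonempty tail have positive surplus, so all records are exposed. If every nonempty batch satisfies the reverse strict inequality, then $[N]$ is the only minimizer and all records are hidden. Waiting for more than $D/d$ new honest records before each release therefore keeps every input hidden.

The synthetic experiments of FBO-FedGP use $M=10$, $n_0=4$, $T=50$, $d=10$ and $c=1/2$. Take $m=32$, the largest support size in its ablations. The exposure condition then holds for batches of up to 52 records, and the first batch has 40. A batch of more than 52 requires a global step followed by 52 local steps, which has probability at most

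$$10\sum_{t\le50}t^{-1/2}\,(1-50^{-1/2})^{52}<0.05 .$$

Thus, with probability above $0.95$, this schedule produces a pattern in which every released record is exposed.

### 5.2 SCOPE

The conclusions hold almost surely whenever $(\mathcal S,X)$ has a joint density given the pattern. This allows adaptive queries, such as maximizing the acquisition function over a fresh random candidate set. It also allows cluster centers perturbed by arbitrarily small continuous noise. It does not cover exact acquisition maximizers or support points that are exact averages of the records.

We give no efficient reconstruction algorithm and no bound on $c_X$, so we do not claim recovery at a particular numerical precision. Conversely, "hidden" means only that the transcript does not determine the input. It is not a differential privacy guarantee, and side information such as the acquisition rule can expose more.

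## 6 CONCLUSION

For generic data, what a dGP run determines depends only on who collects records and when the sums are decrypted, through the surplus (3). Because each update measures its owner's earlier data again, a large dataset is protected only while its deficit of equations exceeds the surplus of later releases. The mixing schedule should therefore be treated as a privacy parameter. Efficient reconstruction and quantitative stability remain open.

## REFERENCES

C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. Federated Bayesian optimization based on secure distributed Gaussian processes. Manuscript, n.d.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

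J. Chen et al. Decentralized data fusion and active sensing with mobile sensors for modeling and predicting spatiotemporal traffic phenomena. *UAI*, 2012.

E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canadian Journal of Mathematics* 10, 1958.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society* 42, 2010.

M. Lam et al. Gradient disaggregation: breaking privacy in federated learning by reconstructing the user participant matrix. *ICML*, 2021.

A. Nawaz et al. Secure distributed sparse Gaussian process models using multi-key homomorphic encryption. *AAAI*, 2024.

J. Quiñonero-Candela and C. E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *JMLR* 6, 2005.

A. Rane et al. Privacy-aware collaborative and distributed Bayesian optimization. arXiv:2607.11600, 2026.

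J. So et al. Securing secure aggregation: mitigating multi-round privacy leakage in federated learning. *AAAI*, 2023.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12, 2002.

C. Zhang, A. Campbell, A. Scaglione, and S. Peisert. Reconstruction limits for repeated differentially private aggregates: a Cramér–Rao perspective on query geometry. arXiv:2606.19275, 2026.

B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic* 132, 2005.

## A ALGEBRAIC FORM OF THE TRANSCRIPT

We work over $\mathbb C$, reading $\|x\|^2$ as the bilinear expression $x\cdot x$. "Generic" means outside a proper analytic subset. Let $\Omega\subset\mathbb C^{Nd}$ be the set on which all principal minors of $C$ are nonzero. It is open and connected, and it contains $\mathbb R^{Nd}$.

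Let $q(X)\in\mathbb C^{\mathcal P}$ list the exponents

$$q_{(a,j)}=-\tfrac12\|x_j-z_a\|^2,\qquad q_{\{i,j\}}=-\tfrac12\|x_i-x_j\|^2\quad(i\sim j,\ i\ne j).$$

They are $\mathbb Q$-linearly independent modulo constants. Indeed, in any relation the terms $x_i\cdot x_j$ force the pair coefficients to vanish, and the linear terms then give rational relations among the $z_a$. Since the differences $z_a-z_1$ span $\mathbb R^d$, the coordinates of $x_j$ and $\|x_j\|^2$ are real affine combinations of the $q_{(a,j)}$.

The transcript is a rational function of $\omega=\exp q(X)$. We write $\omega=(U,W)$, where $W$ is the symmetric matrix of pair coordinates, with all other entries zero. We also regard $\Delta(\omega)$ as a function of independent variables $\omega\in\mathbb C^{\mathcal P}$.

A vector $\tau\in\mathbb C^{\mathcal P}$ has *columns* $\tau_j\in\mathbb C^m$ and pair entries $\tau_{\{i,j\}}$. Set

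$$\partial_\tau=\sum_{p\in\mathcal P}\tau_p\,\omega_p\,\frac{\partial}{\partial\omega_p}.$$

This operator commutes with rescaling coordinates and with setting coordinates to zero. For a *rational* subspace $\mathfrak t\subseteq\mathbb C^{\mathcal P}$, meaning one spanned by rational vectors, define at generic $\omega$ and $X$

$$\rho(\mathfrak t)=\dim\{\partial_\tau\Delta(\omega):\tau\in\mathfrak t\},\qquad \lambda(\mathfrak t)=\dim\{\xi:dq_X\xi\in\mathfrak t\},\qquad \delta=\rho-\lambda .$$

The dimension of an image is submodular and that of a preimage is supermodular. Hence

$$\delta(\mathfrak s+\mathfrak t)+\delta(\mathfrak s\cap\mathfrak t)\le\delta(\mathfrak s)+\delta(\mathfrak t). \tag{5}$$

Let $\mathfrak t_J$ be spanned by the coordinates that involve a record of $J$. Let $\Delta^A_l=\Lambda_{A\cap B_{\le l}}-\Lambda_{A\cap B_{<l}}$ denote the transcript of the records in $A$ alone.

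**Lemma 8** (Tail decomposition). *If $J$ is a tail and $A=[N]\setminus J$, then $\Delta_l=\Delta_l^A+H_l$ with $\operatorname{rank}H_l\le|J\cap B_l|$. Consequently $\rho(\mathfrak t_J)\le\sum_l\phi(|J\cap B_l|)$ and $\delta(\mathfrak t_J)\le h(J)$.*

*Proof.* Summaries add over owners, so it suffices to treat one owner. By the Schur complement formula, adding $r$ records changes $\Lambda$ by a matrix of rank at most $r$. If $J\cap B_{<l}=\emptyset$, then $H_l=\Lambda_{B_{\le l}}-\Lambda_{A\cap B_{\le l}}$, and the bound follows. Otherwise $B_l\subseteq J$, so $\Delta^A_l=0$ and $\operatorname{rank}\Delta_l\le|B_l|$.

Finally, $\partial_\tau\Delta^A=0$ for $\tau\in\mathfrak t_J$, and $\lambda(\mathfrak t_J)\ge d|J|$. $\square$

## B RANK ANALYSIS

### B.1 THE LOWER BOUND

**Lemma 9** (Transfer to a tail). *For every rational $\mathfrak t$, there are a set $J_0\subseteq[N]$ and a tail $I$ such that*

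$$|I|=|J_0|,\qquad \lambda(\mathfrak t)\le d|J_0|,\qquad \delta(\mathfrak t)\ge h(I)\ge-\kappa .$$

*Moreover, $j\in J_0$ if $\mathfrak t$ contains all vectors supported on column $j$, and $j\notin J_0$ if column $j$ vanishes on $\mathfrak t$.*

*Proof.* **Step 1 (Bounding $\lambda$).** Let

$$F_j=\{\tau_j:\tau\in\mathfrak t,\ \tau_1=\dots=\tau_{j-1}=0\}\subseteq\mathbb C^m,$$

and let $\gamma_j$ be its codimension. Put $J_0=\{j:\gamma_j<d\}$ and $\gamma=\sum_{j\in J_0}\gamma_j$. The last assertion of the lemma is immediate.

At $X=0$, column $j$ of $dq_X\xi$ is $Z\xi_j$, where $Z$ has rows $z_a^\top$. Since $F_j$ is rational, Assumption 1 gives $\dim\{v:Zv\in F_j\}=(d-\gamma_j)_+$. Filter the vectors $\xi$ by their first nonzero component. The generic dimension is at most the dimension at $X=0$, so

$$\lambda(\mathfrak t)\le d|J_0|-\gamma. \tag{6}$$

By the triangular definition of the $F_j$, the projection of $\mathfrak t$ onto the columns in $J_0$ has codimension at most $\gamma$.

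**Step 2 (Choosing the tail).** Order each owner's records by batch, placing members of $J_0$ last within each batch. If the owner has $r$ records in $J_0$, put its last $r$ records in $I$. Then $I$ is a tail.

Choose an owner-preserving bijection $\mu:J_0\to I$ that fixes $J_0\cap I$. If $\mu(j)\ne j$, then $\mu(j)\notin J_0$ comes after $j$ in the order, so $b(\mu(j))>b(j)$. The pairs $\{j,\mu(j)\}$ with $\mu(j)\neq j$ are disjoint.

**Step 3 (Three limits).** Specializing $\omega$, rescaling the components $\Delta_l$ and passing to limits cannot raise the rank of $\tau\mapsto\partial_\tau\Delta(\omega)$ on $\mathfrak t$ above $\rho(\mathfrak t)$.

First replace $U$ by $\epsilon U$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives the transcript $\widetilde\Delta$ in which $C$ is replaced by $s\,\mathrm{Id}+W$, where $s=1+\sigma^2$.

Next set $U_j=0$ for $j\notin J_0$, and keep only the pair coordinates $\{j,\mu(j)\}$ with $\mu(j)\ne j$. Each $j\in J_0$ contributes $U_jU_j^\top/s$ to batch $b(j)$. If $\mu(j)\ne j$, it also contributes $g(W_{j\mu(j)})\,U_jU_j^\top$ to batch $b(\mu(j))$, where

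$$g(w)=\frac{s}{s^2-w^2}-\frac1s. \tag{7}$$

Send these pair coordinates to infinity. Then $g(w)\to-1/s$ and $wg'(w)\to0$, so the pair entries of $\tau$ drop out of the derivative.

Finally, replace $U_j$ by $\epsilon^{b(\mu(j))}U_j$, divide component $l$ by $\epsilon^{2l}$, and let $\epsilon\to0$. A moved record's contribution to its original batch vanishes. The limiting linear map is

$$\tau\mapsto\Big(\frac1s\sum_{j:\,\mu(j)\in B_l}\pm\big(\dot U_jU_j^\top+U_j\dot U_j^\top\big)\Big)_l,\qquad \dot U_j=\operatorname{diag}(\tau_j)\,U_j .$$

**Step 4 (Counting).** For generic $U$ and unrestricted columns $\tau_j$, the image in component $l$ consists of the symmetric forms that vanish on the annihilator of $|I\cap B_l|$ generic vectors. It has dimension $\phi(|I\cap B_l|)$. Different components use different columns. Restricting to $\mathfrak t$ loses at most $\gamma$ in rank, so

$$\rho(\mathfrak t)\ge\sum_l\phi(|I\cap B_l|)-\gamma .$$

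Subtracting (6) completes the proof. $\square$

### B.2 THE CASE OF EQUALITY

From now on, write $r_l=|J^+\cap B_l|$ and $\Delta_l=\Delta^E_l+H_l$. Call batch $l$ *open* if $r_l<m$.

For each owner with records in $E$, choose one such record in the latest possible batch. For $j\in E$, denote its owner's chosen record by $j^*$. The set $J^+\cup\{j^*\}$ is a tail and is not a minimizer, so $(m-r_{b(j^*)})_+>d$. Thus **$j^*$ lies in an open batch**.

**Lemma 10** (Extremal subspaces). *We have $\delta(\mathfrak t_{J^+})=-\kappa$. Every rational $\mathfrak t$ with $\delta(\mathfrak t)=-\kappa$ is contained in $\mathfrak t_{J^+}$.*

*Proof.* **Step 1 (Reduction).** Lemmas 8 and 9 give $\delta(\mathfrak t_{J^+})=-\kappa$ and $\rho(\mathfrak t_{J^+})=\sum_l\phi(r_l)$. By (5), $\mathfrak t+\mathfrak t_{J^+}$ also minimizes $\delta$, so we may assume $\mathfrak t\supseteq\mathfrak t_{J^+}$.

In Lemma 9 we then have $J_0\supseteq J^+$, while $I$ is a minimizing tail and so lies in $J^+$. Hence $J_0=J^+$, and

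$$\rho(\mathfrak t)\le d|J^+|-\kappa=\rho(\mathfrak t_{J^+}).$$

It suffices to show that any $\tau\in\mathfrak t$ supported on the coordinates $\omega_E$, which involve only records of $E$, is zero.

**Step 2 (Removing the tail).** At generic $\omega$, the images of $\mathfrak t$ and $\mathfrak t_{J^+}$ both equal the tangent space of the irreducible variety $\prod_l\mathcal R_{r_l}$ at $H=(H_l)_l$. This space also contains $\partial_\tau H$, so it contains $\partial_\tau\Delta^E$. For open $l$, this says that the quadratic form $\partial_\tau\Delta_l^E$ vanishes on $\ker H_l$.

Fix a generic $\omega_E$ and vary the other coordinates. The form stays fixed, while $H_l$ ranges over a dense subset of $\mathcal R_{r_l}$. The kernels then cover a dense subset of $\mathbb C^m$. Therefore $\partial_\tau\Delta_l^E\equiv0$, and hence $\partial_\tau\widetilde\Delta_l^E\equiv0$, for every open $l$.

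**Step 3 (Columns).** Let $j\in E$ and $l=b(j^*)$. If $b(j)=l$, keep only the coordinates $U_j$. Then $\widetilde\Delta^E_l=U_jU_j^\top/s$, and its diagonal gives $\tau_j=0$.

If $b(j)<l$, keep also $W_{jj^*}=w$. Then $\widetilde\Delta_l^E=g(w)U_jU_j^\top$, so

$$2\tau_{(a,j)}\,g(w)+\tau_{\{j,j^*\}}\,wg'(w)=0 .$$

Letting $w\to\infty$ again gives $\tau_j=0$.

**Step 4 (Pairs).** Let $i\sim j$ be distinct records of $E$ with $b(i)\le b(j)$, and let $l=b(j^*)$. If $b(j)=l$, keep only $U_i$ and $W_{ij}=w$. Then $\widetilde\Delta_l^E=(g(w)+\text{const})\,U_iU_i^\top$, so $\tau_{\{i,j\}}=0$.

If $b(j)<l$, keep $U_i$, $W_{ij}=v$ and $W_{jj^*}=w$. Inverting the $3\times3$ block gives

$$\widetilde\Delta_l^E=\frac{v^2w^2}{s(s^2-v^2)(s^2-v^2-w^2)}\,U_iU_i^\top .$$

We already know that $\tau_i=0$ and $\tau_{\{j,j^*\}}=0$. The coefficient depends on $v$, so $\tau_{\{i,j\}}=0$. $\square$

## C IDENTIFIABILITY PROOFS

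### C.1 FAMILIES OF EQUAL TRANSCRIPTS

Write $\operatorname{td}$ for transcendence degree over $\mathbb C$.

**Theorem 11** (Ax, 1971, Theorem 3). *If $f_1,\dots,f_n$ are holomorphic functions on a connected complex manifold and are $\mathbb Q$-linearly independent modulo constants, then*

$$\operatorname{td}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+r,$$

*where $r$ is the generic rank of their Jacobian.*

Let $\mathcal Y=\{(X,X')\in\Omega^2:\Delta(X)=\Delta(X')\}$. Consider a connected complex submanifold $Y\subseteq\mathcal Y$ on which the projection to $X$ is a submersion. Let $\mathcal V$ and $\mathcal V'$ be the $\mathbb Q$-spans, modulo constants, of the functions $q_p(X)$ and $q_p(X')$ on $Y$.

Since $\mathcal V\cong\mathbb Q^{\mathcal P}$, every subspace $\mathcal H\subseteq\mathcal V$ has a rational annihilator $\mathcal H^\perp\subseteq\mathbb C^{\mathcal P}$. For $\mathcal H\subseteq\mathcal V+\mathcal V'$, let $\mathbb F_{\mathcal H}$ be the field generated over $\mathbb C$ by the entries of $\Delta$, the functions in $\mathcal H$ and their exponentials.

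**Lemma 12** (Shared exponents). *For $\mathcal H\subseteq\mathcal V$,*

$$\operatorname{td}\mathbb F_{\mathcal H}=Nd+\dim\mathcal H+\delta(\mathcal H^\perp). \tag{8}$$

*Moreover, with $\mathfrak t_Y=(\mathcal V\cap\mathcal V')^\perp$,*

$$\dim Y\le Nd-\delta(\mathfrak t_Y)\le Nd+\kappa. \tag{9}$$

*Proof.* By Theorem 11 applied to $q(X)$, the coordinates of $X$ and $\omega=\exp q(X)$ are algebraically independent. The functions in $\mathcal H$ are polynomials in $X$ with Jacobian rank $Nd-\lambda(\mathcal H^\perp)$. Up to roots and constant factors, their exponentials are monomials in $\omega$. Together with $\Delta(\omega)$, these monomials have Jacobian rank $\dim\mathcal H+\rho(\mathcal H^\perp)$. Adding the two ranks gives (8).

Both $\mathbb F_{\mathcal V}$ and $\mathbb F_{\mathcal V'}$ contain $\mathbb F_{\mathcal V\cap\mathcal V'}$. Their transcendence degrees are at most $Nd+\dim\mathcal V$ and $Nd+\dim\mathcal V'$. A basis of $\mathcal V+\mathcal V'$ has Jacobian rank $\dim Y$, because $(X,X')$ is an affine function of it. Theorem 11 therefore yields

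$$\dim(\mathcal V+\mathcal V')+\dim Y\le\operatorname{td}\mathbb F_{\mathcal V+\mathcal V'}\le2Nd+\dim\mathcal V+\dim\mathcal V'-\operatorname{td}\mathbb F_{\mathcal V\cap\mathcal V'} .$$

Substitute (8) and apply Lemma 9. $\square$

Call $X\in\Omega$ *regular* if $d\Delta_X$ has the largest rank attained on $\Omega$. Almost every real $X$ is regular.

**Lemma 13** (Local structure). *At a regular point, $\ker d\Delta_X$ has dimension $\kappa$ and is supported on $J^-$. At a generic point, its projection to the $j$-th input is nonzero for every $j\in J^-$.*

*Proof.* By Lemma 8, the derivative in the inputs of $J^-$ has rank at most $d|J^-|-\kappa$. So the kernel contains a subspace of dimension $\kappa$ supported on $J^-$. By the constant rank theorem, $\mathcal Y$ is, near $(X,X)$, a manifold $Y$ of dimension $Nd+\dim\ker d\Delta_X$ that projects submersively to $X$. The first claim now follows from (9).

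If the second claim fails for some $j\in J^-$, then by analyticity that projection vanishes at every regular point. After shrinking $Y$, we get $x_i'=x_i$ on $Y$ for all $i\notin J^-\setminus\{j\}$, so those columns vanish on $\mathfrak t_Y$. Since $\delta(\mathfrak t_Y)=-\kappa$, Lemma 9 produces a minimizing tail with fewer than $|J^-|$ elements. This is a contradiction. $\square$

### C.2 AFFINE SYMMETRIES

**Lemma 14** (Rigidity). *Let $X\mapsto X'$ be an invertible affine map of $(\mathbb R^d)^E$ such that $\Delta_l^E(X')\equiv\Delta_l^E(X)$ for every open $l$. Then $x'_{\pi(j)}\equiv x_j$ for a permutation $\pi$ of $E$ that preserves $E\cap B_l$ for each open $l$ and satisfies $\pi(i)\sim\pi(j)\iff i\sim j$.*

*Proof.* **Step 1 (Deleting records).** For $Q\subseteq E$, let $Q'$ be the set of $j$ for which $x'_j$ depends only on $X_Q$. Invertibility gives $|Q'|\le|Q|$.

Fix $X_Q$ and send the remaining inputs to infinity along a generic ray. Every $x'_j$ with $j\notin Q'$ also tends to infinity. The columns of $U$ for escaping points tend to zero, as do the entries of $C$ between escaping and fixed points. Since $C\succeq\sigma^2I$, we obtain

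$$\Delta_l^Q(X)=\Delta_l^{Q'}(X')\qquad(l\text{ open}). \tag{10}$$

**Step 2 (Open batches).** Let $j$ lie in an open batch $l$, and take $Q=\{j\}$. The left side of (10) is a positive multiple of $U(x_j)U(x_j)^\top$. So $Q'$ is a single record $\pi(j)\in B_l$, with $U(x'_{\pi(j)})$ proportional to $U(x_j)$. The differences of support points span $\mathbb R^d$, so $x'_{\pi(j)}=x_j$.

**Step 3 (Other batches).** Suppose $b(i)$ is not open. Put $j=i^*$, $l=b(j)$ and $Q=\{i,j\}$. The left side of (10) is a positive multiple of $vv^\top$, where

$$v=U(x_j)-(C_{ij}/C_{ii})\,U(x_i).$$

The entry $C_{ij}$ is positive when $x_i=x_j\notin\mathcal S$, and hence is generically nonzero. So $v$ is generically not proportional to $U(x_j)$, and $Q'=\{i',\pi(j)\}$ for some $i'\ne\pi(j)$.

Write $\tilde x=x'_{i'}$. By (10) and continuity, $U(x_i)$, $U(x_j)$ and $U(\tilde x)$ are always linearly dependent. Take any three distinct support points, and call them $z_1,z_2,z_3$. Removing positive row and column factors from the corresponding minor gives

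$$\sum_{\varsigma\in S_3}\operatorname{sgn}(\varsigma)\exp\big(z_{\varsigma(1)}\cdot x_i+z_{\varsigma(2)}\cdot x_j+z_{\varsigma(3)}\cdot\tilde x\big)\equiv0. \tag{11}$$

Exponentials of affine functions with distinct linear parts are linearly independent. The exponents are real, so the identity term shares its linear part with a term of negative sign. Thus one of

$$(z_1-z_2)\cdot(x_i-x_j),\qquad(z_2-z_3)\cdot(x_j-\tilde x),\qquad(z_1-z_3)\cdot(x_i-\tilde x)$$

is constant. The first is not. Neither is the second, because $x_j=x'_{\pi(j)}$ and $\tilde x=x'_{i'}$ vary independently. So the third is constant for every choice of support points, and $\tilde x=x_i+\beta$ for a constant $\beta$.

The coefficient of $\exp((z_1+z_3)\cdot x_i+z_2\cdot x_j)$ in (11) is now $e^{z_3\cdot\beta}-e^{z_1\cdot\beta}$. It vanishes for every choice of support points, so $\beta=0$. Set $\pi(i)=i'$. The resulting map $\pi$ is injective, and hence a permutation.

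**Step 4 (Owners).** Let $j=i^*\ne i$, and suppose $\pi(i)\not\sim\pi(j)$. Summaries add over different owners, so (10) for $\{i\}$, $\{j\}$ and $\{i,j\}$, with $l=b(j)$, gives

$$\Lambda_{\{i,j\}}=\Lambda_{\{i\}}+\Lambda_{\{j\}} .$$

At $x_i=x_j\notin\mathcal S$, with $\varrho=C_{ij}>0$, this reads $2/(2\varrho+\sigma^2)=2/(\varrho+\sigma^2)$, which is false. Hence $\pi$ maps related pairs to related pairs. There are finitely many such pairs, so the converse holds as well. $\square$

### C.3 MAIN THEOREM

*Proof of Theorem 3.* Part (iii) follows from Lemma 13 and the constant rank theorem. We prove (i) and (ii).

**Step 1 (Dominant components).** The analytic set $\mathcal Y$ has countably many irreducible components. Call a component *dominant* if its projection to $X$ has generic rank $Nd$. The projection of any other component lies in a countable union of complex submanifolds of dimension less than $Nd$ (Chirka, 1989, §3.8). Such a union meets $\mathbb R^{Nd}$ in a null set, which we discard.

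Fix a dominant component. Choose in it a small connected open set $Y$ of smooth points of $\mathcal Y$, on which $X$ is regular and the projection to $X$ is a submersion.

Every fiber of $\Delta$ in $\Omega$ has local dimension at least $\kappa$. Indeed, with the inputs in $E$ fixed, $H$ maps $d|J^+|$ variables into a variety of dimension $d|J^+|-\kappa$. Hence $\dim Y\ge Nd+\kappa$, and equality holds throughout (9). The differential of the projection to $X'$ has kernel of dimension at most $\dim\ker d\Delta_X=\kappa$, so this projection is also a submersion. Lemma 12 therefore applies with $X$ and $X'$ exchanged.

**Step 2 (The exposed exponents agree).** Let $\mathcal V_E\subseteq\mathcal V$ and $\mathcal V'_E\subseteq\mathcal V'$ be spanned by the exponents that involve only records of $E$. Since $\delta(\mathfrak t_Y)=-\kappa$, Lemma 10 gives $\mathcal V_E\subseteq\mathcal V'$. Symmetrically, $\mathcal V'_E\subseteq\mathcal V$.

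Compute $\operatorname{td}\mathbb F_{\mathcal V'_E}$ by (8), once inside $\mathcal V'$ and once inside $\mathcal V$. The comparison shows that the annihilator of $\mathcal V_E'$, as a subspace of $\mathcal V$, has $\delta=-\kappa$. By Lemma 10, $\mathcal V'_E\supseteq\mathcal V_E$. The dimensions agree, so $\mathcal V'_E=\mathcal V_E$.

**Step 3 (The relation is real affine).** For $j\in E$, the coordinates of $x'_j$ and $\|x'_j\|^2$ are now polynomials in $X_E$ of degree at most two, with real nonconstant coefficients. The quartic part of $x'_j\cdot x'_j$ is a sum of squares of real quadratic forms, and it must vanish. Thus $x'_j=A_jX_E+\beta_j$ with $A_j$ real.

The combined affine map is invertible, because $X'_E$ ranges over an open set. The linear part $2\beta_j^\top A_jX_E$ of $\|x'_j\|^2$ is real and $A_j$ is surjective, so $\beta_j$ is real.

**Step 4 (Eliminating the tail).** The matrix $G_l=\Delta_l^E(X)-\Delta^E_l(X')$ depends only on $X_E$, and

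$$G_l+H_l(X)=H_l(X')\in\mathcal R_{r_l}.$$

By Lemma 13, the derivative of $H$ in the inputs of $J^+$ has rank $\sum_l\phi(r_l)$. With $X_E$ fixed, $H(X)$ therefore ranges over a Zariski dense subset of $\prod_l\mathcal R_{r_l}$. It follows that $G_l+\mathcal R_{r_l}\subseteq\mathcal R_{r_l}$.

For open $l$, this forces $G_l=0$. Otherwise, diagonalize $G_l$ by congruence with a nonzero first entry, and add generic values in $r_l$ other diagonal positions to obtain rank greater than $r_l$.

The identities $G_l=0$ extend to all real $X_E$ by analytic continuation. Lemma 14 now gives $x'_{\pi(j)}=x_j$ for $j\in E$ on $Y$, and hence on the whole irreducible component. This proves (4) for $X'\in\mathcal F(X)$.

**Step 5 (Finiteness and stability).** For a smooth map, the image of the set where the rank is at most $r$ has Hausdorff dimension at most $r$ (Federer, 1969, Theorem 3.4.3). So the image of the real nonregular points has dimension less than $Nd-\kappa$. Near a regular point, $\Delta$ is a submersion onto a manifold of dimension $Nd-\kappa$. Consequently, for almost every $X$, every point of $\mathcal F(X)$ is regular.

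Near each such point, Lemma 13 and the constant rank theorem show that $x'_j$ is a smooth function of $\Delta(X')$ for every $j\notin J^-$. Cover the compact set $\mathcal F(X)$ by finitely many neighborhoods on which these functions are Lipschitz. This proves (ii), and it proves (4) on their union. On the rest of $\mathcal X^N$, the quantity $\|\Delta(X')-\Delta(X)\|$ is bounded away from zero, so (4) holds after increasing $c_X$. $\square$

## D PROOFS OF THE CONSEQUENCES

### D.1 OUTPUTS

*Proof of Proposition 4.* Order the records by batch, and factor $C=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular. Put $V=U\Gamma^{-\top}$ and $\eta=\Gamma^{-1}y$. Then $\Delta_l=V_{B_l}V_{B_l}^\top$, and the $l$-th increment of the mean is $V_{B_l}\eta_{B_l}$. As $y$ varies, these increments range over $\prod_l\operatorname{range}\Delta_l$, which depends only on the transcript. This proves the first claim.

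If $E=[N]$, all batches are open, so the permutation from Lemma 14 preserves batches and grouping. After relabeling, we may assume $X'=X$.

Suppose $|B_l|\le m$. Placing the batch at distinct support points and sending the other inputs to infinity shows that $\Delta_l$ generically has rank $|B_l|$. If this holds for every $l$, then $\eta$, and hence $y$, is determined.

For rational outputs, fix $v\in\mathbb Q^N$ with some $v_j\ne0$. Sending all inputs except $x_j$ to infinity shows that $UC^{-1}v\not\equiv0$. Discarding countably many null sets makes the final mean injective on $\mathbb Q^N$. $\square$

### D.2 SINGLE-RECORD UPDATES

*Proof of Corollary 5.* A nonempty tail without initial records has positive surplus. Any other nonempty tail contains all $u$ updates and $r\ge1$ initial records. Its surplus is

$$(m-d)u+\phi(r)-dr .$$

This expression is concave in $r$ and nonnegative at $r=0$. If it is positive at $r=n$, the empty tail is the only minimizer. If it is negative there, $[N]$ is the only minimizer. $\square$

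### D.3 MIXING SCHEDULES

*Proof of Theorem 6.* All error terms below are in probability.

**Step 1 (Counting batches).** Since $p_1=0$, the first batch consists of the initial records. By Chebyshev's inequality and monotonicity, the number of releases up to round $\theta t_*$ is

$$\frac{M(\theta t_*)^{1-c}}{1-c}+o(t_*^{1-c}),$$

uniformly for $\theta\in[0,\Theta]$. In particular, every stretch without a release has length $o(t_*)$.

Call a later batch *short* if it has fewer than $Mm$ records. The expected number of short batches is at most

$$\sum_{t\le T}Mt^{-c}\min(1,Mm\,t^{-c})=o(t_*^{1-c}),$$

because $m\,t_*^{-c}=md/D\to0$. Every other later batch contains at least $m$ records of each client.

**Step 2 (The limiting surplus).** Permuting records with the same owner and batch preserves tails and $h$. So $J^-$ and $J^+$ are unions of such groups, and it suffices to consider tails of this form.

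Put $\theta_i=-\nu$ if the tail $J$ contains the initial records of client $i$. Otherwise let $\theta_it_*$ be the round of that client's first record in $J$, with $\theta_i=\Theta$ if there is none. Write

$$\bar\theta=\frac1M\sum_i\theta_i,\qquad\theta=\max(0,\min_i\theta_i).$$

Then $|J|=Mt_*(\Theta-\bar\theta)+o(t_*)$.

A batch that starts after round $\theta t_*$ and is not short contributes $D$ to the sum in (3). A batch other than the first that ends before that round contributes zero. Every batch contributes at most $D=d\,t_*^c$. Uniformly in $J$, we obtain

$$\frac{h(J)}{dMt_*}=\psi(\Theta)+\bar\theta-\frac{\theta^{1-c}}{1-c}+o(1).$$

By Step 1, every point of the compact set $(\{-\nu\}\cup[0,\Theta])^M$ is approximated by such a tail.

**Step 3 (Minimization).** Consider the continuous function $\bar\theta-\theta^{1-c}/(1-c)$ on this set. If some $\theta_i=-\nu$, it is at least $-\nu$, with equality exactly when all $\theta_i=-\nu$. Otherwise it is at least $-\psi(\theta)\ge-\psi(\theta_0)$, with equality exactly when all $\theta_i=\theta_0$.

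For $\nu\ne\psi(\theta_0)$ the minimizer is unique, so the parameters of both $J^-$ and $J^+$ converge to it. This proves (i). In case (ii) we have $\nu>0$, so the minimizer is an isolated point of the parameter set. Hence $J^-=[N]$ with probability tending to one. $\square$

*Proof of Corollary 7.* For FITC every set is a tail, so (3) is minimized separately in each batch. A batch is exposed exactly when $\phi(|B_l|)>d|B_l|$. This holds for size one and fails for size greater than $D$.

A batch of size at most $D$ starts at a given step of round $t$ with probability at most $D(1-p_t)^2$. That step and the next are both global with probability at least $(1-p_{t+1})^2$, and these events are independent for disjoint pairs of steps. The two Borel–Cantelli lemmas give the claim. $\square$
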